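# Midpoint Likelihood Ratios for the Sample Complexity of Hard Preference Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rewards from ranked responses is a basic step in aligning language models. For $m$ prompts with $n$ responses each, the main theorem of Zou et al. (2025) bounds the parameter error by $\mathcal O(n/\sqrt m)$ for Hard Preference Sampling (HPS) and by $\mathcal O(n^2/\sqrt m)$ for the Plackett-Luce (PL) loss. **That theorem is false as stated, so we cannot prove it at full strength.** Its assumptions do not identify the parameter, and its hardness weights can make HPS inconsistent even for linear rewards. We give counterexamples and prove a corrected theorem by one short argument covering both losses. The only probability inequality in that argument is Markov's. Under the original assumptions, it bounds the error in reward differences, with an explicit term for weight bias. For affine or suitably identifiable rewards, it gives the published PL bound, and the published HPS bound when the weights are uniform. In those cases it also improves the factors $n$ and $n^2$ to $\sqrt{\log n}$.

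## 1. Introduction

Preference alignment fits a reward, explicit or implicit, to human rankings of candidate responses. The PL loss uses the entire ranking. The HPS loss of Zou et al. (2025) compares the winner with the remaining responses and gives more weight to strong competitors. Their Theorem 1, which we call the *published claim*, bounds the estimation error of both losses.

The usual proof of such a bound has three parts (Shah et al., 2016; Zhu et al., 2023). One bounds the Hessian from below, shows that the gradient at the truth is centered and sub-Gaussian, and applies a tail inequality for quadratic forms. Zou et al. follow this route once for each loss. It encounters two obstacles: nonlinear rewards destroy convexity in the parameter, and hardness weights move the mean of the gradient away from zero.

**Contributions.** We show that these obstacles affect the statement itself, and we give a shorter proof of a corrected statement.

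Firstly, we disprove both published inequalities under their stated assumptions (Proposition 1).

Secondly, we prove an error bound for both losses under the same assumptions (Theorem 1). The proof compares the true rewards with the midpoint of the true and fitted rewards. It needs no analysis of gradient noise, no quadratic-form tail inequality, no covering argument and no convexity in the parameter.

Finally, we recover both published inequalities with explicit constants under an identifiability condition and, for HPS, uniform weights (Corollary 1). All affine reward models satisfy the condition. Our upper bound is then the same for the two losses, so it gives no support to the claimed advantage of HPS.

## 2. Related Work

The closest result on rankings is due to Zhu et al. (2023), who obtain the $n^2/\sqrt m$ rate for the PL estimator with linear rewards. They build on Shah et al. (2016), and that line of argument uses a quadratic-form inequality such as the one of Hsu et al. (2012). Better dependence on the list length is known for item-wise scores (Hajek et al., 2014; Seshadri et al., 2020) and for an online algorithm (Lee et al., 2025). For general reward classes, likelihood bounds are usually proved through Hellinger distance and bracketing (Zhan et al., 2024).

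The closest proof technique is that of Clerico et al. (2025), for generalized linear models with scalar responses. They use midpoint likelihood ratios in their Section 2.3. They also use a Gaussian prior whose penalty is absorbed into the error, which gives a confidence width with no logarithm of the sample size. We use both ideas. Our adaptation takes the midpoint in reward space, so that it applies to nonlinear rewards and to ranking losses, and it dispenses with their online learning framework.

The underlying tools are older. Mixing likelihood ratios goes back at least to Robbins and Siegmund (1970); see Kirschner et al. (2025) for a recent account. Lemma 2 combines it with a Gaussian lower bound of the kind used by Kakade and Ng (2004). Averaging a fitted model with the truth is a standard device in likelihood theory (van de Geer, 1993). We claim no novelty for these tools, and we prove everything we use.

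## 3. Preliminaries

**Preference Modeling.** Fix prompts $x_1,\dots,x_m$ and responses $y_{i1},\dots,y_{in}$, with $n\ge2$. If these are random, condition on them. For $\theta\in\mathbb R^d$, let $u_i(\theta)=(r_\theta(x_i,y_{ik}))_{k\le n}$ be the reward vector of prompt $i$. For a permutation $\tau$ and $1\le t\le n$, put

$$
\ell_t(u;\tau)=\sum_{j=1}^{t}\Big(\log\sum_{k=j}^n e^{u_{\tau(k)}}-u_{\tau(j)}\Big).
$$

Under the PL model with rewards $u$, the probability of the first $t$ places of $\tau$ is $e^{-\ell_t(u;\tau)}$. The observed rankings $\tau_i$ are independent and follow the PL model with rewards $u_i(\theta^*)$.

Let $\Theta=\{\theta:\|\theta\|_2\le B\}$ with $B>0$. We use the assumption of Zou et al., requiring the bound on $|r_\theta|$ only on $\Theta$ so that affine rewards are allowed.

**Assumption 1.** *The reward is twice differentiable in $\theta$, with $\|\nabla r_\theta\|_2\le\alpha_1$ and $\|\nabla^2r_\theta\|_2\le\alpha_2$. Moreover, $|r_\theta|\le\alpha_0$ for $\theta\in\Theta$, and $\theta^*\in\Theta$.*

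**Training Losses.** Write $L_t(\theta)=\frac1m\sum_i\ell_t(u_i(\theta);\tau_i)$. The PL loss is $L_n$, and the HPS loss is

$$
L_{\rm HPS}(\theta)=\frac1m\sum_{i=1}^m\Big(\log\sum_{k=1}^n w_{ik}e^{u_{ik}(\theta)}-u_{i,\tau_i(1)}(\theta)\Big).
$$

The winner has weight $1$. The other responses have weights $w_{ik}=Wq_{ik}$, where $q_{ik}\propto e^{\gamma r_{\rm est}(x_i,y_{ik})}$ sums to one over the losers and $r_{\rm est}$ is a given reward estimate. Equation (8) of Zou et al. and their proof use $W=n-1$. Their Equation (10), read with a uniform base distribution, gives $W=1$. We allow both.

As in their proof, $\theta_{\rm PL}$ and $\theta_{\rm HPS}$ are any minimizers over $\Theta$. Define the *weight imbalance*

$$
\omega=\frac1m\sum_{i=1}^m\log\frac{\max_k w_{ik}}{\min_k w_{ik}}
$$

for HPS, and set $\omega=0$ for PL. If $W=n-1$, then $\omega$ is at most $|\gamma|$ times the range of $r_{\rm est}$. In particular, it vanishes at $\gamma=0$, where $L_{\rm HPS}=L_1$.

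**Error Measures.** Write $\|h\|_A^2=h^\top Ah$. For $v\in\mathbb R^n$, let

$$
Q(v)=\binom n2^{-1}\sum_{j<k}(v_j-v_k)^2=\frac{2}{n-1}\min_{a\in\mathbb R}\sum_{k=1}^n(v_k-a)^2. \tag{1}
$$

With $J_i(\theta)$ the Jacobian of $u_i$, define the matrix $\Sigma_\theta$ and the reward error $D$ by

$$
\|h\|_{\Sigma_\theta}^2=\frac1m\sum_iQ\big(J_i(\theta)h\big),\qquad
D(\theta)^2=\frac1m\sum_iQ\big(u_i(\theta)-u_i(\theta^*)\big).
$$

Note that $\Sigma_\theta\preceq4\alpha_1^2I$. The matrix $\Sigma_{\mathcal D}$ of Zou et al. is $\Sigma_\theta$ at an unspecified $\theta$. Our statements about $\Sigma_{\mathcal D}$ hold for every choice of $\theta\in\Theta$. For affine rewards, $\Sigma_\theta$ is constant and $D(\theta)=\|\theta-\theta^*\|_{\Sigma_{\mathcal D}}$.

**The Published Claim.** For $0<\delta<1$, put

$$
\varepsilon=\sqrt{\frac{d+\log(1/\delta)}{m}},\qquad \zeta^{-1}=2+(n-1)e^{2\alpha_0}+e^{-2\alpha_0}.
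$$

Zou et al. assert that Assumption 1 implies, with probability at least $1-\delta$,

$$
\|\theta_{\rm HPS}-\theta^*\|_{\Sigma_{\mathcal D}}\le\Psi_1=\frac{C_1\varepsilon}{\zeta}-\frac{16\alpha_1^2}{m}+\frac{4\alpha_2}{m\zeta}, \tag{2}
$$

$$
\|\theta_{\rm PL}-\theta^*\|_{\Sigma_{\mathcal D}}\le\Psi_2=C_2\,n^2e^{4\alpha_0}\varepsilon. \tag{3}
$$

## 4. Methodology

We first determine what must change in the claim, and then introduce the quantity on which our proof rests.

### 4.1. Motivation: Analysis of the Published Bounds

The following two examples are verified in Appendix B.1.

**Proposition 1.** *There are models satisfying Assumption 1, with $d=1$ and $n=3$, that have the following properties.*

**a)** *In the first model, for every $m$ and every estimator $\hat\theta$, one of two fixed values of $\theta^*$ gives $\|\hat\theta-\theta^*\|_{\Sigma_{\mathcal D}}\ge\pi$ with probability at least $1/2$.*

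**b)** *In the second model, the rewards are linear on $\Theta$ and $r_{\rm est}=r_{\theta^*}$. For every $\gamma>0$ and either choice of $W$, almost surely $\liminf_{m\to\infty}\|\theta_{\rm HPS}-\theta^*\|_{\Sigma_{\mathcal D}}>0$.*

**Lack of Identifiability.** Both $\Psi_1$ and $\Psi_2$ tend to zero as $m\to\infty$. Part a) therefore refutes (2) and (3) at $\delta=1/4$, for any constants independent of $m$ and any rule for breaking ties. One must either measure error in rewards or assume identifiability. The published PL calculation omits the Hessian terms containing $\nabla^2r_\theta$, which hides this difficulty.

**Bias from Hard Weights.** Part b) shows that identifiability does not rescue (2), including in the prescribed range $\gamma>1$. The published proof treats the HPS gradient at $\theta^*$ as centered, and in this example it is not. A correct general bound needs a bias term.

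**The Negative Term.** Increasing $\alpha_1$ preserves Assumption 1 and eventually makes $\Psi_1$ negative if $C_1$ is fixed. Thus $C_1$ must depend on $\alpha_1$.

### 4.2. The Midpoint Likelihood Ratio

Take $t=n$ for PL and $t=1$ for HPS. Define

$$
f(\theta)=\sum_{i=1}^m\Big[\ell_t\big(u_i(\theta^*);\tau_i\big)-\ell_t\Big(\frac{u_i(\theta)+u_i(\theta^*)}2;\tau_i\Big)\Big]. \tag{4}
$$

The midpoint rewards need not come from any parameter. They still define a PL distribution, so $e^{f(\theta)}$ is a likelihood ratio and has mean one.

Our argument bounds $f$ from both sides. Convexity in the rewards makes $f$ large at any parameter that fits well but has large reward error. Smoothness spreads a large value of $f$ over a neighborhood, which is unlikely for a likelihood ratio. The next two lemmas supply these facts; see Appendix A.1 for their proofs. Throughout, $\kappa=e^{-2\alpha_0}/32$.

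**Lemma 1.** *For all $t,\tau$ and all $u,v\in\mathbb R^n$,*

$$
|v^\top\nabla\ell_t(u;\tau)|\le2n\|v\|_\infty,\qquad v^\top\nabla^2\ell_t(u;\tau)v\le\tfrac{n^2}2Q(v).
$$

*If $\|u\|_\infty\le\alpha_0$, then also $v^\top\nabla^2\ell_t(u;\tau)v\ge8\kappa Q(v)$.*

**Lemma 2.** *Fix $P\succ0$, $c\ge0$ and $\theta^*\in\mathbb R^d$. Let $f$ be a random twice differentiable function with $\mathbb Ee^{f(\theta)}\le1$ and $\nabla^2f(\theta)\succeq-cP$ for every $\theta\in\mathbb R^d$. With probability at least $1-\delta$, simultaneously for all $\theta$,*

$$
f(\theta)\le\tfrac12\|\theta-\theta^*\|_P^2+\tfrac d2\log(1+c)+\log\tfrac1\delta .
$$

## 5. Theoretical Analysis

We now state the corrected theorem, derive the published inequalities from it, and examine its logarithmic factor.

### 5.1. Sample Complexity Analysis

To pass from rewards to parameters, we use the following identifiability condition.

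**Assumption 2.** *There are a matrix $\Gamma\succeq0$ and a number $R\ge1$, not depending on the rankings, such that*

$$
\|\theta-\theta^*\|_\Gamma\le D(\theta)\quad(\theta\in\Theta),\qquad \Sigma_\theta+\alpha_2I\preceq R\,\Gamma\quad(\theta\in\mathbb R^d).
$$

Every affine model satisfies it with $\alpha_2=0$, $\Gamma=\Sigma_{\mathcal D}$ and $R=1$, even when $\Sigma_{\mathcal D}$ is singular. A nonlinear model satisfies it whenever $D(\theta)^2\ge\lambda\|\theta-\theta^*\|_2^2$ on $\Theta$ for some $\lambda>0$. In that case, take $\Gamma=\lambda I$ and $R=(4\alpha_1^2+\alpha_2)/\lambda$.

**Theorem 1.** *Let Assumption 1 hold, and let $\hat\theta$ be $\theta_{\rm PL}$ or $\theta_{\rm HPS}$. With probability at least $1-\delta$,*

$$
D(\hat\theta)^2\le32e^{2\alpha_0}\left(\frac{4+d\log(1+c)+2\log(1/\delta)}{m}+\omega\right), \tag{5}
$$

*where $c$ may be chosen as follows.*

**a)** *With no further assumption, $c=mn^2B^2(4\alpha_1^2+\alpha_2)$.*

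**b)** *Under Assumption 2, $c=32Rn^2e^{2\alpha_0}$. In this case also $\|\hat\theta-\theta^*\|_{\Sigma_{\mathcal D}}^2\le R\,D(\hat\theta)^2$.*

The proof is in Appendix A.2. For fixed $\alpha_0$ and $R$ and with $\omega=0$, part b) gives parameter error

$$
\mathcal O\left(\sqrt{\frac{d\log n+\log(1/\delta)}{m}}\right)
$$

for both losses. Weakening this bound yields the published expressions, as shown in Appendix A.3.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let the HPS weights satisfy $\omega=0$. With probability at least $1-\delta$, both (2) and (3) hold with*

$$
C_1=20R+4\alpha_1^2,\qquad C_2=5R.
$$

*Inequality (3) needs no condition on the weights.*

### 5.2. Analysis of the Logarithmic Factor

Part a) of Theorem 1 contains a factor $\log m$ that part b) avoids. Some growing factor is necessary under Assumption 1 alone, even when error is measured in rewards. The proof is in Appendix B.2.

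**Proposition 2.** *There is a sequence of models with $m\to\infty$, $d=1$, $n=2$, $\omega=0$ and fixed $B,\alpha_0,\alpha_1,\alpha_2$, for which $mD(\hat\theta)^2\to\infty$ in probability for both estimators.*

Hence replacing the parameter error by $D$ does not, by itself, restore the published rate with constants uniform over models.

## 6. Conclusion

The published HPS and PL bounds do not follow from boundedness and smoothness alone. They hold once the parameter is suitably identifiable and, for HPS, the weights are uniform. A single midpoint likelihood ratio proves both, improves their dependence on $n$, and gives a reward bound under the original assumptions.

**Limitations.** With nonuniform weights, our HPS bound does not tend to zero. Proposition 1 shows that some bias term is unavoidable, but we do not claim that its dependence on $\omega$ is optimal. Our lower curvature bound uses only the first place of each ranking, so it does not capture the extra information in a full list. We do not address the single-sample implementation, the reward-margin theorems or the experiments of Zou et al.

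## A. Theoretical Analysis

### A.1. Proofs for Lemmas 1 and 2

*Proof of Lemma 1.* Let $p_j$ be the distribution on $\{\tau(j),\dots,\tau(n)\}$ with $p_j(k)\propto e^{u_k}$. Differentiation gives

$$
v^\top\nabla\ell_t=\sum_{j\le t}\big(\mathbb E_{p_j}v-v_{\tau(j)}\big),\qquad
v^\top\nabla^2\ell_t\,v=\sum_{j\le t}\min_{a}\sum_kp_j(k)(v_k-a)^2 .
$$

The two upper bounds follow from $t\le n$, $p_j(k)\le1$ and (1). For the lower bound, keep only $j=1$. Since $p_1(k)\ge e^{-2\alpha_0}/n$ for every $k$, this term is at least $e^{-2\alpha_0}\frac{n-1}{2n}Q(v)\ge8\kappa Q(v)$. ∎

*Proof of Lemma 2.* Put $g(\theta)=f(\theta)-\frac12\|\theta-\theta^*\|_P^2$ and $Z=\int_{\mathbb R^d}e^{-\|h\|_P^2/2}\,dh$. Then $\mathbb E\int e^g\le Z$. By Markov's inequality, $\int e^g\le Z/\delta$ with probability at least $1-\delta$.

Since $\nabla^2g\succeq-(1+c)P$, for all $\theta$ and $h$ we have

$$
\frac{g(\theta+h)+g(\theta-h)}2\ge g(\theta)-\frac{1+c}2\|h\|_P^2 .
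$$

Convexity of the exponential now gives

$$
\int e^g=\int\frac{e^{g(\theta+h)}+e^{g(\theta-h)}}2\,dh\ge e^{g(\theta)}(1+c)^{-d/2}Z .
$$

Compare the two bounds on $\int e^g$ and take logarithms. ∎

### A.2. Proof for Theorem 1

Use the function $f$ from (4). In case a), set $\Gamma=0$. In both cases, let $P=B^{-2}I+\kappa m\Gamma$.

**Lower bound on $f(\hat\theta)$.** We first note that

$$
L_t(\hat\theta)-L_t(\theta^*)\le\omega. \tag{6}
$$

For PL, this is optimality. For HPS, the $i$-th summand of $L_{\rm HPS}-L_1$ lies between $\log\min_kw_{ik}$ and $\log\max_kw_{ik}$ at every $\theta$. So (6) follows from $L_{\rm HPS}(\hat\theta)\le L_{\rm HPS}(\theta^*)$.

The segment from $u_i(\theta^*)$ to $u_i(\hat\theta)$ lies in $[-\alpha_0,\alpha_0]^n$. By Lemma 1, the value of $\ell_t$ at its midpoint is below the average of the endpoint values by at least $\kappa Q(u_i(\hat\theta)-u_i(\theta^*))$. Summing over $i$ and using (6) gives

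$$
f(\hat\theta)\ge\kappa mD(\hat\theta)^2-\frac{m\omega}2. \tag{7}
$$

**Upper bound on $f(\hat\theta)$.** For fixed $\theta$, the quantity $e^{f(\theta)}$ is a ratio of two probability mass functions for the first $t$ places of the $m$ rankings. Its denominator is the true one, so $\mathbb Ee^{f(\theta)}=1$.

For $h\in\mathbb R^d$, let $v_i=J_i(\theta)h$ and $s_i=(h^\top\nabla^2r_\theta(x_i,y_{ik})h)_{k\le n}$. Then $\|s_i\|_\infty\le\alpha_2\|h\|_2^2$. The chain rule and Lemma 1, applied at the midpoint rewards, give

$$
-h^\top\nabla^2f(\theta)h=\sum_i\Big(\tfrac14v_i^\top\nabla^2\ell_t\,v_i+\tfrac12s_i^\top\nabla\ell_t\Big)\le mn^2\,h^\top(\Sigma_\theta+\alpha_2I)h\le c\|h\|_P^2 .
$$

The last step uses $\Sigma_\theta\preceq4\alpha_1^2I$ in case a), and Assumption 2 with $c=n^2R/\kappa$ in case b).

Also, $\|\hat\theta-\theta^*\|_2\le2B$ and $\|\hat\theta-\theta^*\|_\Gamma\le D(\hat\theta)$, so $\|\hat\theta-\theta^*\|_P^2\le4+\kappa mD(\hat\theta)^2$. Lemma 2 therefore gives, with probability at least $1-\delta$,

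$$
f(\hat\theta)\le2+\tfrac12\kappa mD(\hat\theta)^2+\tfrac d2\log(1+c)+\log\tfrac1\delta. \tag{8}
$$

Combining (7) and (8) proves (5). The last assertion of b) follows from $\Sigma_\theta\preceq R\Gamma$ and $\|\hat\theta-\theta^*\|_\Gamma\le D(\hat\theta)$. ∎

### A.3. Proof for Corollary 1

Put $x=Rn^2e^{2\alpha_0}$. Since $x\ge4$, we have $4+2\log2+\log(1+32x)\le3x$. Apply Theorem 1 b) to each estimator with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, both satisfy

$$
\|\hat\theta-\theta^*\|_{\Sigma_{\mathcal D}}\le\sqrt{96Re^{2\alpha_0}x}\;\varepsilon\le10Rne^{2\alpha_0}\varepsilon .
$$

As $n\ge2$, this is at most $\Psi_2$ with $C_2=5R$. It is also at most $20R\varepsilon/\zeta$, because $\zeta^{-1}\ge ne^{2\alpha_0}/2$.

Finally, $\zeta^{-1}\ge4$ and $\varepsilon\ge1/m$ imply $4\alpha_1^2\varepsilon/\zeta\ge16\alpha_1^2/m$. Hence $20R\varepsilon/\zeta\le\Psi_1$ with $C_1=20R+4\alpha_1^2$. ∎

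## B. Counterexamples

### B.1. Proof for Proposition 1

Both examples repeat one prompt $m$ times.

**a)** Take $B=\pi$ and $r_\theta(x,y_k)=\cos(\theta+2\pi k/3)$ for $k=1,2,3$. Assumption 1 holds with $\alpha_0=\alpha_1=\alpha_2=1$. By (1), for every $\theta$,

$$
\Sigma_\theta=\sum_{k=1}^3\sin^2(\theta+2\pi k/3)=\tfrac32 .
$$

The parameters $\theta^*=\pi$ and $\theta^*=-\pi$ give the same rewards, and hence the same distribution of data. Every estimate is at distance at least $\pi$ from one of them. For one of the two, this event has probability at least $1/2$. The same choice of $\theta^*$ works for infinitely many $m$.

**b)** Take $B=1$, rewards $(\theta,0,0)$, $\theta^*=\log2$ and $r_{\rm est}=r_{\theta^*}$. Then $\Sigma_\theta=2/3$ on $\Theta$. If globally bounded rewards are wanted, modify the first reward smoothly outside $\Theta$; this changes nothing below.

The first response wins with probability $1/2$, and the HPS loss of that sample is $\log(1+We^{-\theta})$. Otherwise the loss is

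$$
\log\big(1+Wqe^\theta+W(1-q)\big),\qquad q=\frac{2^\gamma}{1+2^\gamma}>\frac12 .
$$

The derivative of the expected loss at $\theta^*$ is therefore

$$
\frac12\left(\frac{2Wq}{1+W+Wq}-\frac{W}{2+W}\right).
$$

Its sign is that of $q(4+W)-(1+W)$, which is positive for $W\in\{1,2\}$. By continuity, the derivative is also positive at $\theta^*-\eta$ for some $\eta\in(0,1)$.

By the strong law of large numbers, almost surely $L_{\rm HPS}'(\theta^*-\eta)>0$ for all large $m$. The loss is convex on $\Theta$, so $\theta_{\rm HPS}\le\theta^*-\eta$ for all large $m$. ∎

### B.2. Proof for Proposition 2

Let $b(s)=\sin^4(\pi s)$ on $[0,1]$ and $b(s)=0$ elsewhere. Use $K$ prompts, each repeated $K^5$ times, so $m=K^6$. Take $B=1$, $\theta^*=0$, and

$$
r_\theta(x_k,y_1)=K^{-2}b(K\theta-k+1),\qquad r_\theta(x_k,y_2)=0\qquad(1\le k\le K).
$$

Assumption 1 holds with constants independent of $K$. Since $n=2$, the two losses coincide and $\omega=0$. Choosing $\theta$ amounts to giving one prompt a reward gap $a\in[0,K^{-2}]$ and all the other prompts gap zero.

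The numbers $S_k$ of wins of $y_1$ are independent $\mathrm{Binomial}(K^5,1/2)$ variables. Write $\max_kS_k=(K^5+TK^{5/2})/2$. By the central limit theorem, each standardized count exceeds any fixed threshold with probability bounded away from zero for large $K$. Independence then gives $T\to\infty$ in probability.

Giving prompt $k$ the gap $a$ increases the log-likelihood by $S_ka-K^5\log\frac{1+e^a}2$. When $T>0$, every maximizer selects a prompt with the largest $S_k$ and uses

$$
a=\min\Big\{K^{-2},\ \log\frac{1+TK^{-5/2}}{1-TK^{-5/2}}\Big\}\ge\min\{K^{-2},\,2TK^{-5/2}\},
$$

where the logarithm is $+\infty$ if its denominator is zero. Thus $mD(\hat\theta)^2=K^5a^2\ge\min\{K,4T^2\}$, which tends to infinity in probability. ∎
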